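# Removable Singularities of Dynamic Feedback Linearization: A Criterion and a Generic Zero–One Law for Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic feedback linearization (DFL) breaks down where the decoupling matrix loses rank. Slack variables and damped inverses restore a Lipschitz feedback law in exchange for some tracking error. This paper determines when that error can be made arbitrarily small. We consider real-analytic square systems with independent control vector fields and no zero dynamics. The error comprises the outputs and their derivatives below the relative degree. Controllers may use any gain, memory and preview, provided that the closed-loop motion depends continuously on the reference.

We prove that all references near a nominal motion with a nonsingular initial state can be tracked arbitrarily well if and only if the linearizing map is locally injective along that motion. Smooth, static, time-invariant feedback then suffices. If instead the determinant of the decoupling matrix changes sign, the optimal worst-case error over references within a small distance $\delta$ is exactly $\delta$ in a suitable norm, as for open-loop replay of the nominal input. For almost every nominal motion and small $\delta$, the optimal error is either $0$ or $\delta$. For the unicycle, with reference speed at most $V$ and any positive acceleration bound, the infimal ultimate bound on the position–velocity error is exactly $V$.

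## I. INTRODUCTION

Dynamic feedback linearization reduces trajectory tracking to a linear problem wherever the decoupling matrix is invertible [1], [2]. Ordinary maneuvers violate this condition: a wheeled robot stops and reverses, an aerial vehicle passes through zero thrust, or a manipulator aligns two wrist axes.

Exact tracking of an individual reference through a singular point was studied in [3], [4]. Feedback designs include approximate linearization [5], switching [6], damped least squares [7], and practical output tracking for power integrators [8]. Recent work crosses isolated singularities with a transient excursion [9], and handles planar free fall with a controller that includes a switching rule [10].

Tariq, Ali and Akhtar [11] asked whether the unicycle singularity can be circumvented by time-invariant Lipschitz feedback. They relax the DFL constraint with a slack variable in a quadratic program (QP), and estimate the position and velocity errors assuming that a deadlock set is avoided.

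The closest obstructions in the literature concern exact objectives. Asymptotic tracking of an open set of references by an analytic compensator requires a well-defined relative degree in the single-input case, with multivariable analogues [12]. There are obstructions to continuous stabilization of points [13] and of all feasible trajectories [14], and to exact continuous inverse kinematics [15], [16]. A relaxation gives up exactness, so these results leave open the following question: *Which DFL singularities can continuous feedback remove at an arbitrarily small cost in accuracy, and what is the cost at the others?*

We answer it for analytic systems under Assumptions 1 and 2 below, using the error state of [11]. The contributions are:

1. a necessary and sufficient condition for arbitrarily accurate tracking near a nominal motion, and the exact optimal error for small perturbations of almost every such motion (Theorem 5);
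2. a necessary and sufficient condition for arbitrarily small ultimate bounds on convex reference classes satisfying Assumption 3 (Theorem 7);
3. the optimal ultimate bound for the unicycle on references of bounded speed and acceleration (Theorem 8).

The key step is a rigidity property. Accurate continuous controllers produce approximate inverses of the linearizing map, and analyticity then forces an exact inverse to exist (Lemma 2).

## II. NOTATION AND BACKGROUND

### A. Notation

The state space $X$ is a connected real-analytic $n$-manifold without boundary, smoothly embedded as a closed subset of a Euclidean space. Euclidean norms are written $|\cdot|$. The norm $\|\cdot\|$ on $\mathbb R^n$ is fixed in Section II-C, and $\mathbb B_\delta(b)$ is its closed ball. A convex body is a compact convex set with nonempty interior. The fiber of a map $J$ through $x$ is $J^{-1}(J(x))$. Smooth means $C^\infty$, and homology has $\mathbb Z_2$ coefficients.

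### B. Preliminaries

Let $K\subset\mathbb R^n$ be a convex body, $\sigma:K\to X$ continuous, and $x\notin\sigma(\partial K)$. The degree $\deg_2(\sigma,x)$ is the image of the generator under $H_n(K,\partial K)\to H_n(X,X\setminus\{x\})=\mathbb Z_2$. We say that $\sigma$ *covers* $x$ if this degree is $1$, which implies $x\in\sigma(K)$.

Besides Brouwer degree and invariance of domain, we use three classical facts.

**(F1)** [17] The degree is unchanged when $\sigma$ and $x$ vary continuously with $x\notin\sigma(\partial K)$. It is also unchanged when $K$ is replaced by a smaller convex body whose interior contains $\sigma^{-1}(x)$. If a continuous $J:X\to\mathbb R^n$ is a local homeomorphism at each point of a finite fiber $J^{-1}(b)$, and $b\notin J\sigma(\partial K)$, then
$$\deg_2(J\sigma,b)=\sum_{x\in J^{-1}(b)}\deg_2(\sigma,x).$$

**(F2)** [17] A proper map of mod-2 degree one from an $n$-manifold to a connected $n$-manifold is surjective on homology. This is a consequence of Poincaré duality.

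**(F3)** An analytic subset of $X$ is a subcomplex of a locally finite triangulation whose open simplices are analytic submanifolds [18]. Its components are therefore open and closed in it, and are neighborhood retracts in $X$. A compact component $F$ of dimension $d$ has $H_d(F)\neq0$ [19].

If $x$ is isolated in its fiber, the *index* of $J$ at $x$ is the integer Brouwer degree of $J$ at $J(x)$ on a small coordinate ball about $x$. It is defined up to sign.

### C. Background of Dynamic Feedback Linearization

After dynamic extension, the plant is
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad u,y\in\mathbb R^m, \tag{1}$$
with relative degrees $\nu_1,\dots,\nu_m\ge1$. The *linearizing map* and the *decoupling matrix* are
$$J=\big(L_f^jh_i\big)_{i\le m,\ 0\le j<\nu_i},\qquad D=\big[L_{g_k}L_f^{\nu_i-1}h_i\big]_{i,k}.$$
Write $J=(\zeta,\Phi)$, where $\Phi=(L_f^{\nu_i-1}h_i)_i$ collects the highest derivatives. Under Assumption 2 below,
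$$L_{g_k}\zeta=0,\qquad \dot\zeta=A\zeta+B\Phi,\qquad d\Phi\,g=D, \tag{2}$$
where $(A,B)$ is a controllable system of integrator chains. Moreover, $dJ$ is invertible wherever $D$ is [1, Lemma 5.1.1].

The *jet* of a smooth reference $y_{\rm ref}$ is $r=(y_{{\rm ref},i}^{(j)})_{j<\nu_i}=(\zeta_r,\Phi_r)$, and we put $y_{\rm ref}^{(\nu)}=(y_{{\rm ref},i}^{(\nu_i)})_i$. The output error is $e=y-y_{\rm ref}$, and the error state is
$$\xi=J(x)-r.$$
For the unicycle, $\xi=(e,\dot e)$ as in [11].

For each $i$, fix a real monic polynomial of degree $\nu_i$ with simple roots on the imaginary axis. Let $S$ be the block-diagonal matrix of their companion matrices. Each $t\mapsto e^{St}b$ is the jet of a sum of sinusoids. We take $\|\cdot\|$ to be an inner-product norm preserved by $e^{St}$. If all $\nu_i\le2$, the polynomials $s$ and $s^2+1$ allow the Euclidean norm, which we then use.

## III. PROBLEM FORMULATION

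**Assumption 1.** The maps $f,g,h$ are real-analytic, and $g(x)$ has rank $m$ everywhere.

**Assumption 2.** $L_{g_k}L_f^jh_i\equiv0$ for $j\le\nu_i-2$, $\det D\not\equiv0$, and $\sum_i\nu_i=n$.

Both assumptions are in force throughout. The second says that DFL linearizes the whole state away from the singular set.

**Definition 1 (Continuous controller).** A *continuous controller* on a class of smooth references assigns to each $y_{\rm ref}$ a solution $x(\cdot\,;y_{\rm ref})$ of (1), defined on the same time interval, such that $x(t;y_{\rm ref})$ is jointly continuous. References carry the topology of uniform convergence of each derivative on compact intervals.

*Remark 1.* Every locally Lipschitz feedback whose solutions do not escape defines such a controller. It may be dynamic or time-varying and may use preview. Its initial state may be fixed or depend continuously on the reference. The relaxed QP of [11] is an example. Controllers with discrete switching logic are generally not covered.

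**Definition 2.** A point $x$ is *removable* if $J$ is injective near $x$. It is *essential* if it is not isolated in its fiber, or is isolated with index different from $\pm1$. All other points are *exceptional*.

Points with $\det D\ne0$ are removable. A removable point has index $\pm1$, so it is not essential.

For ultimate bounds, fix $Y>0$ and an open convex set $\Omega\subset\mathbb R^n$ containing $0$. A *maneuver* is a compactly supported smooth curve $\gamma:\mathbb R\to\mathbb R^m$ whose jets lie in $\Omega$ and which satisfies $|\gamma^{(\nu)}|<Y$.

**Assumption 3.** Every $b\in\Omega$ is the jet of a maneuver at time $0$. Some regular value of $J$ in $\Omega$ has a finite fiber.

*Remark 2.* The first condition holds for $\Omega=\mathbb R^n$ and every $Y$: multiply the Taylor polynomial of $b$ by a slowly varying cutoff. By Sard's theorem, the second holds whenever $J$ is proper or semialgebraic.

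**Problem 1.**

**P1.1** Let $\bar x:[0,T]\to X$ solve (1) with a smooth input, and let $\det D(\bar x(0))\ne0$. Put $\bar y=h(\bar x)$ and $\bar r=J(\bar x)$, and fix $Y>\max|\bar y^{(\nu)}|$. Let $\mathcal R_\delta$ consist of the references on $[0,T]$ with $\|r-\bar r\|\le\delta$ and $|y_{\rm ref}^{(\nu)}|\le Y$. Determine
$$E(\delta)=\inf\ \sup_{y_{\rm ref}\in\mathcal R_\delta}\ \max_{0\le t\le T}\|\xi(t)\|,$$
where the infimum is over continuous controllers with $x(0;\bar y)=\bar x(0)$.

**P1.2** Decide whether, for every compact $K\subset\Omega$ and every $\epsilon>0$, some continuous controller achieves $\limsup_{t\to\infty}\|\xi(t)\|<\epsilon$ for each reference on $[0,\infty)$ with $r(t)\in K$ and $|y_{\rm ref}^{(\nu)}|\le Y$.

In P1.1, a controller is allowed to start every reference with zero error. Ignoring the reference and replaying $\bar x$ shows that
$$0\le E(\delta)\le\delta.$$

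## IV. REMOVABLE AND ESSENTIAL SINGULARITIES

### A. Approximate Inverses

A continuous map $\sigma:K\to X$ is an *$\epsilon$-inverse* on $K$ if $\|J\sigma(b)-b\|<\epsilon$ for all $b\in K$. Suppose that $K$ is a convex body containing $\mathbb B_\epsilon(b)$. On $\partial K$, the straight-line homotopy from $J\sigma$ to the identity avoids $b$. Hence $\sigma(\partial K)$ misses $J^{-1}(b)$, and $J\sigma$ has Brouwer degree one at $b$.

**Lemma 1.** For each $x\in X$ there is $\delta_x>0$ with the following property. If $\delta\le\delta_x$ and a $\delta$-inverse $\sigma$ on $K=\mathbb B_\delta(J(x))$ covers $x$, then $x$ is not essential, and $\sigma(K)$ contains no other point of the fiber through $x$.

*Proof.* Let $b=J(x)$, and let $F$ be the component of $J^{-1}(b)$ containing $x$. It lies in a component $O$ of $X\setminus\sigma(\partial K)$. By (F1), $\sigma$ covers every point of $O$, so
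$$F\subset O\subset\sigma(K).$$
Since $F$ is closed, the lemma is vacuous unless $F$ is compact.

For compact $F$, use (F3) to choose a relatively compact open set $U\supset F$ that retracts onto $F$ and satisfies $\bar U\cap J^{-1}(b)=F$. If $F=\{x\}$, take a coordinate ball. Choose $\delta_x$ so that $\|J-b\|\ge2\delta_x$ on $\partial U$. These choices do not depend on $\sigma$. The set $\sigma(K)$ is connected, contains $x$, and satisfies $\|J-b\|<2\delta$. Therefore $\sigma(K)\subset U$.

Suppose that $d=\dim F\ge1$. By (F3), there is a nonzero class $c\in H_d(F)$. The map $\sigma:\sigma^{-1}(O)\to O$ is proper and has mod-2 degree one. By (F2), the image of $c$ in $H_d(O)$ comes from a cycle in $\sigma^{-1}(O)$. This cycle bounds in the convex set $K$, so $c$ vanishes in $H_d(U)$. That is impossible because $U$ retracts onto $F$.

Thus $F=\{x\}$, and $x$ is the only point of its fiber in $U$. Finally, the composition $\partial K\to U\setminus\{x\}\to\mathbb R^n\setminus\{b\}$ has integer degree one. Degrees multiply, so the index of $J$ at $x$ is $\pm1$. ∎

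The next lemma passes from approximate inverses to an exact one.

**Lemma 2.** Let $\Omega\subset\mathbb R^n$ be any open convex set. Let $K_j$ be convex bodies such that each compact subset of $\Omega$ lies in $K_j$ for all large $j$. Suppose that $\sigma_j$ is an $\epsilon_j$-inverse on $K_j$, that $\epsilon_j\to0$, and that every $\sigma_j$ covers the same point $x_0\in J^{-1}(\Omega)$. Then $J$ maps the component $W$ of $J^{-1}(\Omega)$ containing $x_0$ homeomorphically onto $\Omega$.

*Proof.* For every compact $L\subset\Omega$, the set $\sigma_j(\partial K_j)$ misses $J^{-1}(L)$ for large $j$. Apply this to the image under $J$ of a path in $W$ starting at $x_0$. By (F1), each $x\in W$ is covered by $\sigma_j$ for all large $j$.

Let $x,x'\in W$ have the same image $b$. Choose $\delta\le\delta_x$ with $\mathbb B_\delta(b)\subset\Omega$. Once $\epsilon_j<\delta$, all $\sigma_j$-preimages of $x$ and $x'$ lie in the interior of this ball. For large $j$, the restriction of $\sigma_j$ to the ball is therefore a $\delta$-inverse covering both points. Lemma 1 gives $x=x'$. Thus $J|_W$ is injective, and it is open by invariance of domain.

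For surjectivity, let $\Omega'\ni J(x_0)$ be open and convex with compact closure in $\Omega$. Let $W'\subset W$ be the component of $J^{-1}(\Omega')$ containing $x_0$. For large $j$, a single $\sigma_j$ covers all of $W'$, so $W'$ is relatively compact. Since $W'$ is closed in $J^{-1}(\Omega')$, its image is closed in $\Omega'$. The image is also open, so it equals $\Omega'$. Such sets $\Omega'$ exhaust $\Omega$. ∎

### B. A Smooth Controller at Removable Points

A *lift* of a reference is a continuous curve $x_r$ with $J(x_r)=r$. It need not solve (1). Let $\psi(x,z)$ denote the time-one flow from $x$ of the vector field $\sum_kz_kg_k$. Our controller replaces the linear DFL constraint by the equation $\Phi(\psi(x,z))=\beta$, whose linearization at $z=0$ has matrix $D(x)$.

**Lemma 3.** Let $C$ be a compact set of removable points. There are $\iota,c_0,\lambda>0$ such that, for all $\epsilon,Y>0$, some smooth feedback $u=\kappa(x,r)$ has the following property. If a reference with $|y_{\rm ref}^{(\nu)}|\le Y$ has a lift $x_r$ in $C$, and $|x(0)-x_r(0)|\le\iota$, then the solution exists as long as the reference does, and
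$$\|\xi(t)\|\le\epsilon+c_0e^{-\lambda t}.$$
If $x(0)=x_r(0)$, then $\|\xi(t)\|\le\epsilon$.

*Proof.* **Step 1: the nonlinear constraint.** The removable points form an open set. Write $C_i=\{x\in X:\operatorname{dist}(x,C)\le ia\}$ for $i=1,2$. By compactness, we can choose $a>0$ so that $J(p)\ne J(q)$ whenever $p,q\in C_2$ and $0<|p-q|\le2a$. For each $s\in(0,a]$ there is then $\mu(s)>0$ with
$$p,q\in C_2,\quad |p-q|=s\quad\Longrightarrow\quad\|J(p)-J(q)\|\ge\mu(s). \tag{3}$$

Uniformly on $C_1$, we have $\psi(x,0)=x$ and $\partial_z\psi=g(x)+O(|z|)$. Since $g$ has full rank, there is $a_0>0$ such that, for $x\in C_1$, the map $\psi(x,\cdot)$ is injective on $|z|\le a_0$ and satisfies
$$|\psi(x,z)-x|\le a,\qquad |g(x)z-(\psi(x,z)-x)|\le\tfrac12|\psi(x,z)-x|. \tag{4}$$

By (2), $\zeta(\psi(x,z))=\zeta(x)$. Hence $z\mapsto\Phi(\psi(x,z))$ is a continuous injection of an $m$-ball into $\mathbb R^m$. Choose $\varrho>0$ such that $|\Phi(\psi(x,z))-\Phi(x)|>\varrho$ for $x\in C_1$ and $|z|=a_0$. By invariance of domain, the image of the $m$-ball meets the closed $\varrho$-ball about $\Phi(x)$ in a relatively open and closed set, and so contains it.

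Thus, on the compact set
$$\mathcal D=\{(x,\beta):x\in C_1,\ |\beta-\Phi(x)|\le\varrho\},$$
the equation $\Phi(\psi(x,z))=\beta$ has a unique solution $z(x,\beta)$ with $|z|\le a_0$. This solution has a closed graph, so it is continuous. Also $z(x,\Phi(x))=0$.

**Step 2: the feedback.** Choose $G$ with $A-BG$ Hurwitz. For $\eta\in(0,a]$, take a smooth $\tilde z$ on $X\times\mathbb R^m$ with $|g(x)(\tilde z-z)|\le\eta$ on $\mathcal D$. Set
$$\kappa(x,r)=k\,\tilde z(x,\beta),\qquad \beta=\Phi_r-G(\zeta(x)-\zeta_r).$$
The constants $\eta$ and $k$ are chosen below. Fix $s\in(0,a]$ so small that $x_r\in C$ and $|x-x_r|\le s$ imply $(x,\beta)\in\mathcal D$.

**Step 3: the error estimate.** Work on the maximal initial interval on which $|x-x_r|\le s$. Put $x^*=\psi(x,z(x,\beta))\in C_2$, so that $J(x^*)=(\zeta(x),\beta)$. By (2), the time derivative of $J(x^*)$ does not involve $u$. Its norm is bounded by a constant $L$ independent of $k$ and $\eta$.

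Choose $\tau>0$ with $L\tau<\mu(\eta)$. By continuity and (3), $x^*$ moves by less than $\eta$ on any time interval of length $\tau$. Extend $x^*$ as a constant to negative times, and let $p(t)$ be its average over $[t-\tau,t]$ in the ambient space. Then
$$|p-x^*|\le\eta,\qquad|\dot p|\le\eta/\tau,\qquad p(0)=x^*(0).$$

From (4), $|g\tilde z-(p-x)|\le\frac12|x-p|+\frac52\eta$. Hence, almost everywhere,
$$\frac{d}{dt}|x-p|\le-\frac k2|x-p|+\frac52k\eta+\max_{C_1}|f|+\frac\eta\tau .$$
Take $k\ge2$ so large that the last two terms sum to at most $k\eta/2$. With $d_0=|x(0)-x^*(0)|$, integration gives
$$|x-x^*|\le d_0e^{-t}+7\eta.$$

Let $\tilde\zeta=\zeta(x)-\zeta_r$ and $\Delta=\Phi(x)-\Phi(x^*)$. Then
$$\dot{\tilde\zeta}=(A-BG)\tilde\zeta+B\Delta,\qquad \xi=(\tilde\zeta,\ \Delta-G\tilde\zeta).$$
Since $\Phi$ is Lipschitz on $C_2$, there are $c,\lambda>0$, independent of $k,\eta,Y$, such that
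$$\|\xi(t)\|\le c\,(\|\xi(0)\|+d_0)\,e^{-\lambda t}+c\eta. \tag{5}$$

The quantity $\|\xi(0)\|+d_0$ vanishes when $x(0)=x_r(0)$, and tends to zero uniformly with $|x(0)-x_r(0)|$. Choose $\iota<s$ so that $c(\|\xi(0)\|+d_0)<c_0:=\mu(s)/2$. Then choose $\eta$ with $c\eta\le\min\{\epsilon,c_0\}$. Now (5) gives $\|\xi\|<\mu(s)$, so by (3) the distance $|x-x_r|$ never reaches $s$. The solution stays in $C_1$, and (5) holds throughout. ∎

### C. Tracking Near a Nominal Motion

We first show that exceptional points are rare.

**Lemma 4.** The exceptional points lie in a countable union of submanifolds of codimension at least two.

*Proof.* The set $\Sigma$ on which $dJ$ is singular is a proper analytic subset of $X$, and all points outside it are removable. Triangulate it as in (F3). It suffices to consider an open $(n-1)$-simplex $M$ of $\Sigma$. Discard the proper analytic subset of $M$ on which $J|_M$ has less than its maximal rank, and let $x$ be a remaining point. Near $x$ we have $\Sigma=M$.

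If the maximal rank is less than $n-1$, the rank theorem shows that $x$ is not isolated in its fiber. Thus $x$ is essential.

Otherwise, $n-1$ components $s$ of $J$ and a defining function $z$ of $M$ are coordinates on a box about $x$. There $J=(s,\phi(s,z))$, with $\partial_z\phi\ne0$ for $z\neq0$. If $\partial_z\phi$ has the same sign on both sides of $M$, then $J$ is injective on the box. If the signs differ, then $x$ is isolated in its fiber and $J(x)$ is not interior to the image of the box, so the index is $0$. In neither case is $x$ exceptional. ∎

We can now state the main result.

**Theorem 5.** Under Assumptions 1 and 2, the following hold in the setting of P1.1.

1. If every $\bar x(t)$ is removable, then $E(\delta)=0$ for all small $\delta$. Smooth, static, time-invariant feedback, started with zero error, achieves any prescribed accuracy.
2. If some $\bar x(t)$ is not removable, then $E(\delta)>0$ for every $\delta>0$.
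3. If some $\bar x(t)$ is essential, or if $\det D(\bar x(t))$ takes both signs, then $E(\delta)=\delta$ for all small $\delta$.
4. For each smooth input, and almost every initial state whose solution exists on $[0,T]$, either 1 or 3 applies.

*Proof.* **Part 1.** By compactness, there is $a>0$ such that $J$ is injective on $\{|x-\bar x(t)|<2a\}$ for each $t$. For small $\delta$, we have $\|J(x)-\bar r(t)\|>\delta$ whenever $|x-\bar x(t)|=a$. As in Step 1 of Lemma 3, each $b\in\mathbb B_\delta(\bar r(t))$ then has a unique preimage within distance $a$ of $\bar x(t)$, continuous in $(t,b)$.

These preimages form a compact set of removable points, and they provide a lift $x_r$ of every reference in $\mathcal R_\delta$. Apply Lemma 3 with $x(0)=x_r(0)$, which depends continuously on the reference.

**A covering property.** For $\|b\|\le\delta$, let $y_b$ be the reference with jet $\bar r(t)+e^{St}b$. It belongs to $\mathcal R_\delta$ when $\delta$ is small. Suppose that a controller keeps $\|\xi\|<\delta$ on these references. Then
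$$\sigma_t\big(\bar r(t)+e^{St}b\big)=x(t;y_b)$$
defines a $\delta$-inverse on $\mathbb B_\delta(\bar r(t))$ that varies continuously with $t$. By (F1), $\deg_2(\sigma_t,x)$ is locally constant on
$$\Lambda=\{(t,x)\in[0,T]\times X:J(x)=\bar r(t)\}.$$

Choose a relatively compact open neighborhood $U$ of $\bar x(0)$ such that $J$ is injective on $\bar U$. For small $\delta$, we have $\|J-\bar r(0)\|\ge2\delta$ on $\partial U$. The image of $\sigma_0$ is connected and contains $\bar x(0)$, so it lies in $U$. Since $J\sigma_0$ has degree one at $\bar r(0)$, the map $\sigma_0$ covers $\bar x(0)$. Let $\Lambda_0$ be the component of $\Lambda$ containing the graph of $\bar x$. We conclude that
$$\sigma_t\ \text{covers}\ x\quad\text{for every }(t,x)\in\Lambda_0. \tag{6}$$
The smallness required of $\delta$ does not depend on the controller.

**Part 2.** If $E(\delta)=0$ for some $\delta$, the same holds for all smaller $\delta$. Take controllers with errors below $\epsilon_j\to0$. For each $t$, they give $\epsilon_j$-inverses on the fixed ball $\mathbb B_\delta(\bar r(t))$, and these cover $\bar x(t)$ by (6). Lemma 2, applied to the interior of this ball, shows that $\bar x(t)$ is removable.

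**Part 3.** Suppose that $E(\delta)<\delta$ for arbitrarily small $\delta$. For each $t$, apply (6) and Lemma 1 with such a $\delta\le\delta_{\bar x(t)}$. It follows that no $\bar x(t)$ is essential, and that $\Lambda_0$ is exactly the graph of $\bar x$.

We exclude a sign change by the classical degree argument of bifurcation theory [20]. Suppose that $\det D(\bar x(t))$ has opposite signs at $t_1<t_2$. For $t\in[t_1,t_2]$ and $|z|\le a_0$, put
$$\Psi(t,z)=\Phi(\psi(\bar x(t),z))-\Phi(\bar x(t)).$$
Then $\Psi(t,0)=0$ and $\partial_z\Psi(t,0)=D(\bar x(t))$. Take $a_0$ so small that every $\psi(\bar x(t),\cdot)$ is injective, and that $z=0$ is the only zero at $t_1$ and $t_2$.

The map $(t,z)\mapsto(t,\psi(\bar x(t),z))$ sends the zero set $Z$ of $\Psi$ continuously and injectively into $\Lambda$. Hence $Z_0=[t_1,t_2]\times\{0\}$ is a component of $Z$. In a compact metric space, a component has arbitrarily small neighborhoods that are both open and closed. There is therefore a relatively open set $O\supset Z_0$, with closure in $[t_1,t_2]\times\{|z|<a_0\}$, whose relative boundary contains no zero.

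By homotopy invariance, the Brouwer degree of $\Psi(t,\cdot)$ at $0$ on the $t$-slice of $O$ is independent of $t$. At $t_1$ and $t_2$ it equals the sign of $\det D$, a contradiction.

**Part 4.** Fix the input, and consider the smooth map that flows a state $x$ back from time $t$ to time $0$. By Lemma 4, the initial states whose trajectories meet an exceptional point lie in countably many smooth images of manifolds of dimension at most $n-1$. They form a null set, as does $\{\det D=0\}$. Every other trajectory either consists of removable points or contains an essential point. ∎

*Remark 3.* The lower bounds use only an $n$-parameter family of sinusoidal perturbations, each known to the controller in advance.

*Remark 4.* The output error alone may be smaller than $\delta$, but only through fast motion. Let $\bar\nu=\max_i\nu_i$, and suppose that $|e^{(\nu)}|\le M$ along the closed loop, with $M\ge1$. The standard interpolation inequality gives
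$$\max\|\xi\|\le c\,(\tau^{1-\bar\nu}\max|e|+\tau M),\qquad 0<\tau\le\min\{1,T\}.$$
In case 3, for small $\delta$, the choice $\tau=\delta/(2cM)$ shows that the worst-case output error is at least a constant times $\delta^{\bar\nu}/M^{\bar\nu-1}$.

### D. Ultimate Boundedness

In P1.2 the settling time may depend on the reference. A category argument removes this difficulty.

**Lemma 6.** Let $K\subset\mathbb R^n$ be compact. Let $\gamma_b$, $b\in K$, be a continuous family of smooth curves supported in $(-T_0,T_0)$, where $\gamma_b$ has jet $b$ at time $0$. Suppose that a continuous controller achieves $\limsup\|\xi\|<\epsilon$ on each reference
$$y_{\mathbf b}(t)=\sum_{j\ge1}\gamma_{b_j}(t-2jT_0),\qquad\mathbf b=(b_j)\in K^{\mathbb N}.$$
Then there is an $\epsilon$-inverse on $K$. The same holds with any seminorm in place of $\|\cdot\|$.

*Proof.* The closed sets
$$F_N=\{\mathbf b:\ \|\xi(2jT_0)\|\le\epsilon-1/N\ \text{ for all }j\ge N\}$$
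cover the compact metrizable space $K^{\mathbb N}$. By Baire's theorem, some $F_N$ contains a nonempty basic open set, which restricts only finitely many coordinates. Take a point of that set and vary one unrestricted coordinate $j\ge N$ over $K$. The map $b_j\mapsto x(2jT_0;y_{\mathbf b})$ is an $\epsilon$-inverse. ∎

**Theorem 7.** Under Assumptions 1–3, the answer to P1.2 is affirmative if and only if $J$ maps some component $W$ of $J^{-1}(\Omega)$ homeomorphically onto $\Omega$. In that case, smooth, static, time-invariant feedback suffices. It works from all initial states within a distance of $(J|_W)^{-1}(r(0))$ that depends on $K$ but not on $\epsilon$.

*Proof.* If $W$ exists, apply Lemma 3 to $C=(J|_W)^{-1}(K)$.

Conversely, fix a convex body $K\subset\Omega$. Choose a linear map $b\mapsto\chi_b$ into compactly supported smooth curves such that $\chi_b$ has jet $b$ at time $0$. If $\gamma$ is a maneuver with jet $b_0$ at time $0$, then $\gamma+\chi_{b-b_0}$ is a maneuver with jet $b$, for all $b$ near $b_0$. Maneuvers form a convex set. A finite partition of unity on $K$ therefore gives a family of maneuvers as in Lemma 6, and all its jets lie in one compact subset of $\Omega$. An affirmative answer to P1.2 thus yields $\epsilon$-inverses on $K$ for every $\epsilon>0$.

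Exhaust $\Omega$ by the interiors of increasing convex bodies $K_j\subset\Omega$, and take $(1/j)$-inverses $\sigma_j$ on them. Let $b_*$ be the regular value in Assumption 3. For large $j$, the map $J\sigma_j$ has degree one at $b_*$. By (F1), $\sigma_j$ covers a point of the finite set $J^{-1}(b_*)$. Along a subsequence this point is the same, and Lemma 2 completes the proof. ∎

For $\Omega=\mathbb R^n$, the condition says that $J:X\to\mathbb R^n$ is a homeomorphism.

## V. EXAMPLES

### A. Unicycle with Stop-and-Reverse

The extended unicycle of [11] is
$$\dot y=v\,n_\parallel,\qquad\dot\theta=u_1,\qquad\dot v=u_2,$$
where $n_\parallel=(\cos\theta,\sin\theta)$ and $n_\perp=(-\sin\theta,\cos\theta)$. Here $J=(y,vn_\parallel)$ and $\det D=-v$. The fiber through a state with $v=0$ is a circle, so that state is essential. Every nominal motion in P1.1 that contains a stop has $E(\delta)=\delta$ for small $\delta$.

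Each reference on $[0,T]$ can nevertheless be tracked arbitrarily well on its own: add a small constant to $\dot y_{\rm ref}$ so that it avoids zero, and use classical DFL. These choices cannot be made continuously. Tracking laws that are supplied with a reference heading do not contradict this, because at a stop the heading is not a continuous function of the position reference.

**Theorem 8.** Let $V,Y>0$, and consider all smooth references on $[0,\infty)$ with $|\dot y_{\rm ref}|\le V$ and $|\ddot y_{\rm ref}|\le Y$.

1. For every continuous controller, one of these references gives $\limsup|\dot e|\ge V$.
2. For every $\ell>0$, a smooth time-invariant feedback of $(x,y_{\rm ref},\dot y_{\rm ref},\ddot y_{\rm ref})$ makes $\xi$ globally uniformly ultimately bounded, with any bound greater than $\sqrt{V^2+\ell^2}$.

Hence the infimal ultimate bound is $V$.

*Proof.* Choose a smooth $\phi$ supported in $(-1,1)$ with $\phi(0)=0$, $\phi'(0)=1$ and $|\phi'|\le1$. For $|w|\le V$, put $\gamma_w(t)=T_0\phi(t/T_0)w$. These curves satisfy both reference bounds when $T_0$ is large, and their jet at time $0$ is $(0,w)$.

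Suppose that part 1 fails. Lemma 6, applied with the velocity seminorm, gives continuous $\theta(w)$ and $v(w)$ on the disc $|w|\le V$ with $|vn_\parallel-w|<V$. On the boundary circle this forces $n_\parallel^\top w\ne0$. There $n_\parallel$ is homotopic to $\pm w/V$ and has winding number one. This is impossible because $n_\parallel$ extends over the disc.

For part 2, we use the classical look-ahead point [21]. Put $q=e+\ell n_\parallel$ and $\tilde v=n_\parallel^\top(\dot e+q)$, and set
$$u_1=\ell^{-1}n_\perp^\top(\dot y_{\rm ref}-q),\qquad u_2=\ell u_1^2+n_\parallel^\top(\ddot y_{\rm ref}+q)-2\tilde v.$$
Differentiation gives $\dot q=-q+\tilde vn_\parallel$ and $\dot{\tilde v}=-\tilde v$. Thus $q$, $\dot q$ and $\tilde v$ decay exponentially, uniformly for bounded $\xi(0)$. The claim follows from
$$e=q-\ell n_\parallel,\qquad\dot e=\dot q-\ell u_1n_\perp,\qquad|\ell u_1|\le V+|q|.\qquad∎$$

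*Remark 5.* A parked robot also has velocity error at most $V$. The estimate in [11] assumes deadlock avoidance and is derived on intervals where the speed is bounded away from zero. By Theorem 8, no choice of slack penalty or bias gives a bound below $V$ on the whole reference class, however small $Y$ is.

### B. Other Systems

In each of the following systems, the fiber through a singular state contains a line, so every singular state is essential.

- **Nonredundant manipulators.** For $\ddot q=u$ and $y=h(q)$, we have $J=(h(q),dh(q)\dot q)$. At a kinematic singularity, $\dot q$ can vary along $\ker dh(q)$.
- **Kinematic car.** Let $\dot y=vn_\parallel$, $\dot\theta=vc$, $\dot c=u_1$ and $\ddot v=u_2$. At $v=0$, the map $J=(y,\,vn_\parallel,\,\dot vn_\parallel+v^2c\,n_\perp)$ does not depend on the curvature $c$.
- **Planar thrust vehicle.** Let $\ddot y=\tau n_\parallel-\mathbf g$, $\ddot\theta=u_1$ and $\ddot\tau=u_2$, with $\mathbf g$ constant. At $\tau=0$, the map $J=(y,\,\dot y,\,\tau n_\parallel-\mathbf g,\,\dot\tau n_\parallel+\tau\dot\theta n_\perp)$ does not depend on $\dot\theta$.

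In contrast, the system $\dot x_1=x_2^3$, $\dot x_2=u$, $y=x_1$ has $J=(x_1,x_2^3)$. Its singularity at $x_2=0$ is removable.

### C. Role of the Hypotheses

*Exceptional points give intermediate values.* Take $\dot x=u\in\mathbb R^2$, $y=(x_1,x_2^3-x_1x_2)$ and $\bar x(t)=(0,t-1)$ on $[0,2]$. The origin is not removable, so $E(\delta)>0$. Add
$$2\delta^{3/2}\big[\tanh(x_2/\sqrt\delta)+\tanh(1/\sqrt\delta)\big]$$
to the second output. On the strip $|x_1|\le\delta$, its derivative in $x_2$ becomes at least $\delta+x_2^2$. Inverting the modified map gives $E(\delta)\le4\delta^{3/2}$.

*Analyticity is needed.* Take the scalar system $\dot x=u$, $y=h(x)$, with $h$ smooth, nondecreasing, onto, and constant on an interval. Inverting $h(x)+\epsilon(x-\bar x(0))$ for small $\epsilon$ gives $E(\delta)=0$ across that interval, although $h$ is not locally injective there.

*The absence of zero dynamics is needed.* Take $\dot s=1$, $\ddot q=u$ and $y=q+s\dot q$, with $s=t-1$ on $[0,2]$. Here $D=s$ changes sign. Since $y=\frac d{dt}(sq)$, the formula $q(t)=\int_0^1y_{\rm ref}(1+\vartheta s)\,d\vartheta$ tracks every smooth reference exactly and continuously.

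## VI. CONCLUSION

For analytic DFL systems with independent control vector fields, continuous controllers can track all references near a nominal motion with an arbitrarily small error state exactly when the linearizing map is locally injective along it. In that case, smooth static feedback suffices. For almost every other motion, no continuous controller improves on open-loop replay in the worst case over small perturbations. To do better, a design must give up continuity, restrict the references, or omit derivatives from the error. The optimal error at exceptional points, and the corresponding criterion for systems with zero dynamics, are not determined here.
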